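\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newcommand{\val}{\mathcal{V}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\good}{\mathcal{E}}
\newcommand{\comp}{\mathsf{comp}}
\newcommand{\dev}{\mathsf{dev}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\report}{\mathsf{report}}
\newcommand{\vote}{\mathsf{vote}}
\newcommand{\ack}{\mathsf{ack}}
\newcommand{\lock}{\mathit{lock}}
\newenvironment{proofof}[1]
  {\par\addvspace{6pt}\noindent\textit{Proof of #1.}\ }
  {\qed\par\addvspace{6pt}}

\title{State Machine Replication from Existential Honesty and Anonymous Spot Checks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{SMR from Existential Honesty and Anonymous Spot Checks}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
One honest full node is known to keep sleepy clients safe even if no validator
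is honest. The known construction does not keep them live: cheap transactions
can be censored forever, stalls are unbounded, and one equivocation halts
clients for good. We obtain liveness from two further assumptions. Parties can
send requests anonymously, and every client spot-checks the validators at secret
random times from genesis on.

For a fixed set of $n$ validators, a synchronous network and unbounded blocks,
our protocol has the following guarantees, except with probability exponentially
small in a parameter $\lambda$. It is safe whatever the validators do. If the
expected number of checks per client is infinite, it is also live for every
transaction, unless \emph{every} validator forfeits all future fees of honest
clients. In particular, sleepy clients are safe and live against $n-1$ Byzantine
validators. In that case, if clients check once in $S$ constant-length slots on
average, at most $O(n^3S\lambda)$ slots are stalled in the entire infinite
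execution. Every other slot that the honest full node drives confirms all pending
transactions, and it drives a constant fraction of the slots.

We also prove three lower bounds for protocols that tolerate $n-1$ Byzantine
validators. The expected number of checks must be infinite, the total delay must
grow linearly in $S\lambda$, and without anonymity a constant fraction of all
transactions can be made to wait $S$ slots.
\end{abstract}

\section{Introduction}\label{sec.introduction}

A state machine replication (SMR) protocol owes its clients two things. Their
ledgers must never conflict, and their transactions must be confirmed. Classical
protocols provide both if most validators are honest. The validators of a
blockchain are paid operators who can collude and take bribes, so one would like
to depend on much less. Avarikioti, Sofikitis and Stefo~\cite{game} propose
\emph{existential honesty}: no validator is honest, but some unknown full node
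is honest and always online. They show that this keeps clients safe under every
behavior of the validators, even if the clients are usually offline.

Their liveness guarantee is far weaker. Fewer than a third of the validators may
be Byzantine, and the adversary's budget, including any rewards he saves, must
stay below the deposit of one validator. Even then the guarantee covers only
transactions with a high fee, and it does not bound stalls. A general obstacle
stands in the way of doing much better. To make progress, a protocol must get rid
of validators that withhold service. Withholding leaves no signature behind, so a
client that was asleep hears two symmetric accounts, in which each side blames
the other. We therefore ask: how little must a client observe for itself to be
safe and live, at ordinary latency, when almost all validators work against it?

\subsection{Related Work}\label{sec.related}

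\noindent\textbf{SMR without honest validators.}
CoBRA~\cite{cobra} shows that quorum-based protocols cannot protect silent
clients once rational and Byzantine validators can form a quorum. The
construction of~\cite{game} avoids this by running the freezing gadget
of~\cite{bettersafe,majority} through an honest full node: a client publishes
what it is about to confirm, and then looks for conflicts. We keep this mechanism
for safety.

\noindent\textbf{Byzantine majorities.}
Sridhar et al.~\cite[Theorem 3]{majority} prove that sleepy clients cannot be both
safe and live against half of the validators. In their model the adversary
decides when clients sleep. Always-on clients that communicate tolerate any
fraction below one~\cite[Corollary 3]{majority}, by an extension of Dolev--Strong
broadcast~\cite{ds}. With $f$ faults, broadcast needs $\Omega(n/(n-f))$ rounds in
the worst case~\cite{gkko}. Thunderella~\cite{thunderella} adds a fast path, which
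at resilience $n-1$ needs the cooperation of all validators. Our clients choose
some of their waking times themselves, which places them between the two models
of~\cite{majority}.

\noindent\textbf{Blaming silent validators.}
The inactivity leak of Casper~\cite{casper} removes silent validators, but it
allows conflicting checkpoints to be finalized. Accountable
liveness~\cite{accountable} and Vigil~\cite{vigil} produce evidence of silence
under an honest majority. Buterin's suspicion scores~\cite{suspicion} and
timeliness detectors~\cite{timeliness} are closer to our approach. They use the
fact that \emph{online} observers approximately agree on how late a message was.
We obtain approximate agreement among observers that are almost always offline.
To turn it into decisions we use a graph of disputes, following the trust graphs
of Wan et al.~\cite{trustgraph} and dispute control~\cite{dispute}.

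\noindent\textbf{Anonymity as a resource.}
Ishai et al.~\cite{ikos} build cryptographic protocols from anonymous channels.
Gunn et al.~\cite{gunn} use anonymous queries to catch a keyserver that
equivocates, and Al-Bassam et al.~\cite{das} use unlinkable samples against the
selective release of block data. The idea that an anonymous auditor is treated
like everybody else comes from these works. They test what a server is showing at
present. We sample its behavior over time, so that a client can judge disputes
about periods it slept through. Hiding requests in Poisson traffic is a standard
technique of anonymity systems~\cite{loopix}.

\subsection{Our Work}

A client does not need to know what happened in any particular slot. It only needs
to know roughly how often each validator has refused service. A sparse sample
reveals this, provided that a validator cannot tell the sample from the traffic
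that drives the protocol. In our protocol the two are the same procedure, which
we call a \emph{probe}. The honest full node runs probes constantly, and a client
runs one rarely.

\noindent\textbf{Assumptions.}
As in the static setting of~\cite{game}, the validator set is fixed, the network is
synchronous, blocks are unbounded, and one unknown full node is honest. We add two
assumptions. First, all parties can reach the validators and a common set of full
nodes through reliable anonymous sessions. Second, from genesis on, each client
probes at a secret random time with rate $p_t$ in slot $t$. We assume no bound on
the number of Byzantine validators, and we use neither stake nor slashing.

\noindent\textbf{Contributions.}
The first two results hold under these assumptions, except with a probability
$\delta$ that is exponentially small in a parameter $\lambda$.
\begin{itemize}
\item \emph{Safety always, and liveness unless nobody is paid.} Our protocol is
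safe for every strategy of the validators (\Cref{thm.safety}). If
$\sum_t p_t=\infty$, then for every strategy either all honest transactions are
confirmed, or honest clients eventually stop paying every validator
(\Cref{thm.dichotomy}). One validator that follows the protocol rules out the
second case. So does one rational validator, if it is infinitely patient, the fees
on offer are unbounded, and the adversary's initial budget is finite
(\Cref{cor.rational}).
\item \emph{A bound on all stalls together.} If one validator follows the
protocol, the stalled slots of the whole execution satisfy
$\sum p_t=O(n^3\lambda)$. Every other slot in which the honest full node probes
confirms all pending transactions in $O(\Delta)$ rounds (\Cref{thm.stalls,cor.one}).
The time between a client's checks thus enters as a one-time cost, and not as the
latency of each block.
\item \emph{Necessity of both assumptions.} Consider any protocol that tolerates
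$n-1$ Byzantine validators with small error $\delta$. It needs
$\sum_t p_t=\infty$, so our condition is exact. For $p_t=1/S$ it suffers a total
delay of $\Omega(nS\log(1/\delta))$ slots (\Cref{thm.checks}). Without anonymity, a
constant fraction of all transactions can be delayed by $S$ slots
(\Cref{thm.anonymity}).
\end{itemize}

\noindent\textbf{Organization.}
We set up the model in \Cref{sec.model}, describe the protocol in
\Cref{sec.construction}, and state its guarantees in \Cref{sec.analysis}.
\Cref{sec.necessity} contains the lower bounds and \Cref{sec.discussion} the
limitations. Complete proofs follow in the appendix.

\section{Model}\label{sec.model}

\subsection{System Model}

\noindent\textbf{Validators.}
There is a fixed set $\val$ of $n$ validators. They are always online and their
public keys are known to everyone.

\noindent\textbf{Full nodes.}
There is a finite set of full nodes, of any size and without keys. A message
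addressed to the full nodes goes to this same set, whoever sends it. One full node
$\F$ is honest and online from genesis on. The protocol does not know which one.

\noindent\textbf{Clients.}
There are finitely many clients. A client is asleep by default, and then sends and
receives nothing. Time is divided into slots, and a client can be awake in a slot
for two reasons. The adversary may \emph{call} it, in which case it updates its
ledger and, if he asks, submits a new transaction. It may also wake on its own to
check the validators. It does so in slot $t$ with probability $1-e^{-p_t}$, using
fresh private coins. The \emph{check rates} $p_1,p_2,\ldots\in(0,1]$ are public.
The adversary learns that a client is awake only through its messages.

\noindent\textbf{Time and network.}
Parties share a clock that counts rounds. A message sent in round $r$ arrives in
one of the rounds $r+1,\ldots,r+\Delta$ if its recipient is awake from $r$ to
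$r+\Delta$. In each round a party processes incoming messages before it acts. A
\emph{slot} lasts $8\Delta$ rounds and consists of four \emph{exchanges} of
$2\Delta$ rounds, numbered $0$ to $3$. In the round where two slots meet, the first
is closed before the second begins.

\noindent\textbf{Anonymous sessions.}
At the start of a slot, any party may open sessions that last for that slot. A
session is named by an independent random handle, and handles do not collide. Its
owner can send messages to validators and full nodes under the handle, and receives
the messages addressed to the handle, with the same delay bound $\Delta$. The
adversary sees the handle and all contents, but not the owner. Messages outside
sessions are not anonymous.

\noindent\textbf{Adversarial model.}
A party is \emph{compliant} if it follows the protocol throughout. The node $\F$ and
the honest clients are compliant. The set of compliant validators is fixed at the
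start and may be empty. The adversary controls all other parties, including rational
validators that deviate. He is rushing, chooses message delays, and may copy the
state of the parties he controls. Signatures are ideal. We write $N$ for the number
of honest clients plus $n+1$.

\noindent\textbf{Notation.}
A \emph{ledger} is a finite sequence of transactions, and a slot may add any number
of them. Invalid transactions are skipped by the state machine and need no special
treatment. An \emph{honest transaction} is one submitted by an honest client. It
bears the client's signature, so nobody can produce it earlier. Two ledgers are
\emph{consistent} if one is a prefix of the other, and \emph{conflict} otherwise.

\subsection{Ledger Properties}

\begin{definition}[Safety]
An execution is \emph{safe} if any two ledgers output by honest clients, at any
times, are consistent.
\end{definition}

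\begin{definition}[Liveness]
An execution is \emph{live} if, for every honest transaction, every honest client
that is called infinitely often eventually outputs a ledger containing it.
\end{definition}

Liveness makes no exception for transactions with a low fee or no fee.

\subsection{Utilities}\label{sec.utilities}

\noindent\textbf{Fees.}
An honest transaction offers a fee and names a set of validators as its
\emph{payees}. When an honest client first outputs it, the payees share the fee
equally. If there are no payees, the fee is not paid.

\noindent\textbf{Profit.}
Only \Cref{cor.rational} uses the following assumptions. The \emph{profit} of a
validator is its fee income plus the side payments it has received, minus those it
has made. The adversary and the validators start with a finite budget of any size,
and may save and transfer their funds freely. In a safe execution, the fees of honest
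transactions are their only outside income. A validator is \emph{patient} if, of two
strategies, it always prefers one under which its profit is unbounded with higher
probability.

\section{Construction}\label{sec.construction}

Fix a security parameter $\lambda\ge1$ and let $R=20n$. Each compliant party gives
each validator a \emph{score} in $[0,R]$, which grows when the validator fails that
party's probes. We define scores after probes.

\noindent\textbf{Statements.}
Validators sign three kinds of \emph{statements}:
\[
\report(t,x,\lock,B),\qquad \vote(t,L),\qquad \ack(L).
\]
Here $t\ge1$ is a slot, $x\in[0,R]^{\val}$ is a vector of scores, $B$ is a set of
transactions called a \emph{batch}, and $L$ is a ledger. A \emph{lock} is a possibly
empty set of signed votes for one pair $(s,L)$. A \emph{pool} is a set of signed
statements. Compliant parties discard malformed statements, and reports for slots
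that have not begun.

\noindent\textbf{Disputes.}
A validator is \emph{exposed} in a pool $P$ if $P$ contains two different reports of
it for the same slot, or its acks for two conflicting ledgers. Two validators are
\emph{in dispute} in $P$ if $P$ contains
\begin{enumerate}
\item[(D1)] reports of the two for the same slot whose score vectors differ by more
than $20$ in some coordinate, or
\item[(D2)] a report of one that gives the other a score above $20$.
\end{enumerate}
The \emph{graph of $P$} has the unexposed validators as vertices, and joins two of them
unless they are in dispute. We write $\comp(P,u)$ for the connected component of $u$,
which is empty if $u$ is exposed. Components can only shrink as the pool grows.

\noindent\textbf{The next ledger.}
Let $C$ be a nonempty set of validators that are unexposed in $P$ and all have a
slot-$t$ report in $P$. These reports are unique. A lock for $(s,L)$ in one of them is
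\emph{usable} if $s<t$ and it contains a vote of every member of $C$. The \emph{base} is
the ledger of the usable lock with the largest $s$, with ties broken lexicographically.
It is the empty ledger if no lock is usable. The ledger $\nxt_t(P,C)$ is the base,
followed in lexicographic order by the other transactions in the batches of these
reports. This is the usual locking rule~\cite{dls}, with unanimity in $C$ as the quorum.

\noindent\textbf{Probes.}
A probe (\Cref{alg.probe}) runs in its own anonymous session and starts from an empty
state. It collects the pending transactions $X$ and takes the validators through one
round of reports, votes and acks, building pools
$P_0\subseteq P_1\subseteq P_2\subseteq P_3$. For a validator $u$, let $C=\comp(P_1,u)$.
The probe is \emph{complete for $u$} if $C\ne\emptyset$, $\comp(P_3,u)=C$, and $P_1$
contains a slot-$t$ report of every member of $C$. In that case let $L=\nxt_t(P_1,C)$.
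The validator $u$ \emph{fails} the probe if
\begin{enumerate}
\item[(F1)] $P_1$ has no slot-$t$ report of $u$ whose batch includes $X$, or
\item[(F2)] the probe is complete for $u$ and $P_2$ lacks $\vote(t,L)$ by $u$, or
\item[(F3)] the probe is complete for $u$, $P_2$ has $\vote(t,L)$ by every member of
$C$, and $P_3$ lacks $\ack(L)$ by $u$.
\end{enumerate}
None of these conditions depends on who owns the probe.

\begin{algorithm}[t]
\caption{A probe in slot $t$. Messages are sent at the start of each exchange, and
replies are collected until its end.}\label{alg.probe}
\small
\begin{algorithmic}[1]
\State \textbf{exchange 0:} send a request to the full nodes
\State \quad $X\gets$ the transactions received; \ $P_0\gets$ the statements received
\State \textbf{exchange 1:} send $X$ to all validators; \ $P_1\gets P_0\,\cup$ the statements received
\State \textbf{exchange 2:} send $P_1$ to all validators; \ $P_2\gets P_1\,\cup$ the statements received
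\State \textbf{exchange 3:} send $P_2$ to all validators; \ $P_3\gets P_2\,\cup$ the statements received
\State \Return $P_3$ and the set of validators that fail
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Scores.}
In slot $t$, each compliant party $c$ runs a Poisson number of probes with mean $r^c_t$.
The node $\F$ uses $r^{\F}_t=1$. Clients and validators use $r^c_t=p_t$, so a client
wakes to probe with probability $1-e^{-p_t}$. When the slot closes, $c$ updates a count
and a score for each validator $v$, starting from $K^c_0(v)=k^c_0(v)=0$:
\begin{align*}
K^c_t(v)&=K^c_{t-1}(v)+\frac{p_t}{r^c_t}\cdot
   \#\{\text{probes of $c$ in slot $t$ that $v$ fails}\},\\
k^c_t(v)&=\min\Bigl\{R,\ \sqrt{K^c_t(v)/\lambda}\Bigr\}.
\end{align*}
The square root makes the sampling error about the same at all scores. Each party keeps
its whole score history $k^c=(k^c_0,k^c_1,\ldots)$. For a client this history changes only
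$O(n^3\lambda)$ times.

\noindent\textbf{Full nodes and validators.}
The node $\F$ stores every statement and transaction it receives, and answers every request
at once with its whole store. When a slot closes, and not earlier, it adds the final pools
of its own probes to the store. Validators run \Cref{alg.validator}.

\begin{algorithm}[t]
\caption{Validator $u$ in slot $t$. It keeps the pool $P^u$ of all statements it has received
or signed, the set $B^u$ of all transactions it has received, and a lock, initially empty.
Each step runs $\Delta$ rounds into its exchange. After each step, $u$ sends $P^u$ to every
session that wrote to it in that exchange.}\label{alg.validator}
\small
\begin{algorithmic}[1]
\State \textbf{exchange 1:} sign $\report(t,k^u_{t-1},\lock,B^u)$
\State \textbf{exchange 2:} $C_t\gets\comp(P^u,u)$
\State \quad \textbf{if} $C_t\neq\emptyset$ and $P^u$ has a slot-$t$ report of every member of $C_t$ \textbf{then}
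\State \qquad $L_t\gets\nxt_t(P^u,C_t)$; \ sign $\vote(t,L_t)$
\State \textbf{exchange 3:}
\State \quad \textbf{if} $u$ voted in slot $t$ and $P^u$ has $\vote(t,L_t)$ by every member of $C_t$ \textbf{then}
\State \qquad $\lock\gets$ these votes; \ sign $\ack(L_t)$
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Clients.}
A client judges a validator by how often it fails and by how far its signed scores are from
the client's own. For a score history $k$ and a pool $P$ with no report of a slot after $t$,
the \emph{deviation} of $u$ is $\dev_k(u,P,t)=\infty$ if $u$ is exposed in $P$. Otherwise it
is the largest of the numbers
\[
k_{t-1}(u)\qquad\text{and}\qquad \|x-k_{s-1}\|_\infty
\ \text{ for each $\report(s,x,\cdot,\cdot)$ of $u$ in $P$}.
\]
We write $\dev_c$ when $k=k^c$. A called client runs \Cref{alg.client}. It demands an ack from
every validator of deviation at most $12$. It confirms nothing if all deviations exceed $8$,
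and it pays only validators of deviation at most $4$. Outside its probes and this algorithm, a
client ignores all messages.

\begin{algorithm}[t]
\caption{Client $c$ when called in slot $t$. Times are measured from the start of the slot. The
client's ledger is initially empty.}\label{alg.client}
\small
\begin{algorithmic}[1]
\State \textbf{at $0$:} send a request to the full nodes
\State \textbf{at $2\Delta$:} $P\gets$ the statements received; send $P$ to the full nodes
\State \quad call a ledger $L$ with an ack in $P$ a \emph{candidate} if
\Statex \qquad $P$ has $\ack(L)$ by every $u$ with $\dev_c(u,P,t)\le12$
\State \textbf{at $3\Delta$:} send a second request to the full nodes
\State \textbf{at $5\Delta$:} $P'\gets P\,\cup$ the statements received; send $P'$ to the full nodes
\State \quad \textbf{if} $\dev_c(u,P',t)\le8$ for some $u$ \textbf{then}
\State \qquad output a longest candidate, if there is one longer than the current ledger
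\State \quad \textbf{if} asked to submit a transaction \textbf{then}
\State \qquad name the payees $\{u:\dev_c(u,P',t)\le4\}$ and send it to the full nodes
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Intuition.}
A validator that stalls or censors must fail the probes of $\F$. It cannot recognize them, so it
fails a proportional share of everybody's probes, and all parties give it nearly the same score.
Validators have to sign their scores, so a client can later check what they claim about the past
against its own sample. A large lie costs the liar its veto in the eyes of every client. Small lies
go unnoticed, and they can be chained, with each validator claiming slightly less than its neighbor.
But a chain has fewer than $n$ links. Once the score of a validator is near $20n$, no chain connects
it to an accurate validator, and the accurate validator's component proceeds without it.

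\section{Analysis}\label{sec.analysis}

All results in this section assume the model of \Cref{sec.model}, and \Cref{app.analysis} contains
their proofs. Set
\[
\delta=40n^2Ne^{-\lambda},\qquad W=400n^3\lambda+2n .
\]
We compare all scores with a reference that no party needs to compute. Let $m_t(v)$ be the number of
probes of compliant parties that $v$ fails in slot $t$, and let $\Lambda_t$ be the sum of $r^c_t$ over
the compliant parties. The \emph{reference count} and \emph{reference score} are
\[
A_t(v)=\sum_{s\le t}\frac{p_s\,m_s(v)}{\Lambda_s},\qquad
a_t(v)=\min\Bigl\{R,\ \sqrt{A_t(v)/\lambda}\Bigr\}.
\]
Let $\good$ be the event that $|k^c_t(v)-a_t(v)|\le2$ for every compliant party $c$, every validator
$v$ and every slot $t$.

\begin{lemma}[Agreement on the past]\label{lem.scores}
Against every adversary, $\Pr[\good]\ge1-\delta$.
\end{lemma}

This is the only place where we use anonymity. The bound covers the whole infinite execution. Let
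$Q_t$ be the pool of $\F$ after slot $t$ closes, with $Q_0=\emptyset$.

\begin{definition}[Good standing]
A validator $u$ is \emph{in good standing at slot $t$} if $\dev_a(u,Q_t,t)\le6$.
\end{definition}

\begin{lemma}[No framing]\label{lem.compliant}
A compliant validator fails no probe of a compliant party and is never exposed. On $\good$, it is in
good standing at every slot and is a payee of every honest transaction.
\end{lemma}

\subsection{Safety}

\begin{theorem}[Safety]\label{thm.safety}
On $\good$ the execution is safe, even if no validator is compliant.
\end{theorem}

Of two clients, the later one sees the acks that the earlier one relied on. It confirms only if some
validator has a deviation so small that neither client could have waived its ack. That validator has
signed both ledgers and is not exposed.

\subsection{Liveness}

A slot is \emph{active} if $\F$ runs a probe in it. Slots are active independently with probability
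$1-1/e$. Slot $t$ is \emph{productive} if there is a ledger $L$, containing all honest transactions
submitted before slot $t$, such that $Q_t$ has $\ack(L)$ by every validator $u$ with
$\dev_a(u,Q_t,t)\le14$. An active slot that is not productive is \emph{stalled}. Censoring one honest
transaction is therefore counted as a stall.

\begin{theorem}[Total stall]\label{thm.stalls}
Suppose that $\good$ holds and that some validator is in good standing at slot $T$.
\begin{enumerate}
\item The stalled slots $t\le T$ satisfy $\sum p_t\le W$.
\item If slot $t$ is productive and $t<t'\le T$, then every honest client called in slot $t'$ ends that
slot with a ledger containing all honest transactions submitted before slot $t$.
\end{enumerate}
\end{theorem}

The validator in the hypothesis need not be compliant. Each stall either shrinks its component or raises
a score that has not reached $R$. Without any hypothesis on the validators, we get a dichotomy.

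\begin{theorem}[Live or unpaid]\label{thm.dichotomy}
Let $\sum_t p_t=\infty$. For every strategy of the adversary and of all $n$ validators, with probability
at least $1-\delta$ the execution is safe and at least one of the following holds.
\begin{enumerate}
\item The execution is live, and all stalled slots together satisfy $\sum p_t\le W$.
\item From some slot on, no newly submitted honest transaction has a payee.
\end{enumerate}
\end{theorem}

Even a cartel of all validators cannot censor a transaction forever and keep any of its future fee income
from honest clients.

\begin{corollary}[One compliant validator]\label{cor.one}
Let $\sum_t p_t=\infty$ and let at least one validator be compliant. With probability at least $1-\delta$,
the execution is safe and live, both items of \Cref{thm.stalls} hold for every $T$, and the following
bounds apply.
\begin{enumerate}
\item If $p_t=1/S$, at most $WS$ slots are ever stalled.
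\item If $p_t=\min\{1,W/(\varepsilon t)\}$ for some $\varepsilon>0$, then for every $T$ at most
$\max\{W,\varepsilon T\}$ of the first $T$ slots are stalled.
\end{enumerate}
\end{corollary}

In the second case a client runs only $(W/\varepsilon)(1+\ln T)$ probes or fewer in the first $T$ slots, in
expectation. In both cases, a transaction becomes available to every called client after the first later
slot that is active and not stalled.

\begin{corollary}[No honest validator]\label{cor.rational}
Assume the utilities of \Cref{sec.utilities}. Let $\sum_t p_t=\infty$, and let the fees offered by honest
transactions have an infinite sum in every execution. In every strategy profile in which at least one
patient validator plays a best response, the execution is safe and live with probability at least
$1-2\delta$.
\end{corollary}

The other $n-1$ validators may be Byzantine, and the adversary may save all his rewards for bribes.

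\section{Necessity of the Assumptions}\label{sec.necessity}

We now consider arbitrary protocols in the model of \Cref{sec.model}, with given check rates and
$n\ge2$. A protocol is \emph{$\delta$-resilient} if its execution is safe and live with probability at
least $1-\delta$ against every adversary who leaves a validator and a full node compliant. Here $\delta>0$
is arbitrary, and the adversary may use any number of corrupted full nodes and clients. Two honest clients
suffice for both bounds. The proofs, in \Cref{app.necessity}, are quantitative versions of the two-world
argument of~\cite[Theorem 3]{majority}.

\subsection{Necessity of Spot Checks}

For an interval $I$ of slots, write $p(I)=\sum_{t\in I}p_t$.

\begin{theorem}[Necessity of spot checks]\label{thm.checks}
Consider a $\delta$-resilient protocol with $\delta<1/4$.
\begin{enumerate}
\item The check rates satisfy $\sum_t p_t=\infty$.
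\item Let $I_1,\ldots,I_{n-1}$ be disjoint nonempty intervals with $p(I_r)\le\ln\frac1{4\delta}$. There is
an adversary who leaves a validator and a full node compliant and achieves the following. An honest client
is called in every slot and submits a transaction in the first slot of each interval. In expectation, at
least $(n-1)/4$ intervals end before the client has output the transaction of that interval.
\end{enumerate}
\end{theorem}

Item 1 and \Cref{cor.one} give an exact threshold: resilience against $n-1$ validators with error below
$1/4$ is achievable if and only if $\sum_t p_t=\infty$. For $p_t=1/S$, item 2 allows intervals of
$\lfloor S\ln\frac1{4\delta}\rfloor$ slots. For fixed $n$ and $N$, our total stall of
$O(S\log(1/\delta))$ is therefore optimal as $\delta\to0$.

\subsection{Necessity of Anonymity}

If validators can recognize a sleepy client, they can serve it perfectly and ignore everybody else. Its
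checks then reveal nothing, and the delay recurs forever.

\begin{theorem}[Necessity of anonymity]\label{thm.anonymity}
Let $p_t=1/S$ for a positive integer $S$, and let $\delta\le1/100$. Consider a protocol that is
$\delta$-resilient even when the adversary learns the owner of every session. For every $T$, there is such
an adversary who leaves a validator and a full node compliant and achieves the following. An honest client
is called and submits a transaction in every slot. In expectation, for at least $T/6$ of the slots
$t\le T$, it has not output its slot-$t$ transaction by the end of slot $t+S-1$.
\end{theorem}

\section{Discussion}\label{sec.discussion}

\paragraph{The cost of the assumptions.}
Our guarantees do not subsume those of~\cite{game}. Their safety is deterministic, needs no anonymity, and
covers clients that join at any time. Ours is statistical and depends on ideal anonymous sessions, which
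deployed networks only approximate. A party that joins late must take over the score history of an honest
client. Without such help, the impossibility in~\cite[Theorem 3]{majority} still applies to it.

\paragraph{Incentives.}
\Cref{cor.rational} uses infinite patience. If validators discount the future, their future fees have a
finite value, and a rich adversary can compensate them for it. \Cref{thm.dichotomy} still applies, and says
that all validators lose these fees. We do not claim that compliance is an equilibrium. Validators may sell
the bounded number of stalls that \Cref{thm.stalls} permits, and we do not constrain the order of
transactions.

\paragraph{Open problems.}
The optimal dependence of the total stall on $n$ lies between $n$ and $n^3$, and we do not determine it. Our
constants are large and our messages carry entire pools. We also leave open the cases of changing committees
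and bounded blocks.

\appendix

\section{Proofs of \Cref{sec.analysis}}\label{app.analysis}

We use Ville's inequality (see~\cite{ville}): if $(Z_t)$ is a nonnegative supermartingale with $Z_0=1$,
then $\Pr[\exists t:Z_t\ge z]\le1/z$ for every $z>0$.

\begin{proofof}{\Cref{lem.scores}}
Step 1: the owners are independent of the outcome. Let $\mathcal G_t$ consist of the whole execution
before slot $t$, together with everything that happens in slot $t$ before it closes, except for the owners
of that slot's compliant probes. The compliant parties run independent Poisson numbers of probes, with
independent and identically distributed handles. So, given the past and the set of handles, the owners are
independent, and each is $c$ with probability $r^c_t/\Lambda_t$.

Nothing else in the slot depends on these owners. All probes run the same code from the empty state and
address the same parties. The node $\F$ and the compliant validators answer all sessions by the same rule.
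No party uses the results of its probes before the slot closes, and \Cref{alg.client} uses scores only up
to slot $t-1$. Hence the owners have the same distribution given $\mathcal G_t$. On the other hand,
$\mathcal G_t$ determines which validators fail which probes.

Step 2: a supermartingale. Fix a compliant party $c$ and a validator $v$, and drop them from the notation.
Put $q=r^c_t/\Lambda_t$ and $\omega=p_t/r^c_t\in(0,1]$. Given $\mathcal G_t$, the increment $K_t-K_{t-1}$
is $\omega$ times a binomial variable with parameters $m_t$ and $q$, while $A_t-A_{t-1}=m_tq\omega$. For
every real $\theta$, convexity gives $e^{\theta\omega}-1\le\omega(e^\theta-1)$. Therefore
\[
\mathbb E\bigl[e^{\theta(K_t-K_{t-1})}\mid\mathcal G_t\bigr]
=\bigl(1+q(e^{\theta\omega}-1)\bigr)^{m_t}
\le e^{(e^\theta-1)(A_t-A_{t-1})}.
\]
So $Z_t=\exp\bigl(\theta K_t-(e^\theta-1)A_t\bigr)$ is a nonnegative supermartingale with $Z_0=1$.

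Step 3: a finite grid. Write $\alpha_t=\sqrt{A_t/\lambda}$ and $\kappa_t=\sqrt{K_t/\lambda}$. For integers
$j$, consider the events
\begin{align*}
U_j&:\ \exists t\ \ \alpha_t\le j\text{ and }\kappa_t\ge j+1 &&(1\le j\le R),\\
D_j&:\ \exists t\ \ \alpha_t\ge j\text{ and }\kappa_t\le j-1 &&(2\le j\le R).
\end{align*}
Let $i=j+1$ for $U_j$ and $i=j-1$ for $D_j$, and take $\theta=\ln(i/j)$. This is positive in the first case
and negative in the second. In both cases, at a slot $t$ that witnesses the event,
\[
\ln Z_t\ \ge\ \lambda\bigl(\theta i^2-(e^\theta-1)j^2\bigr)
\ \ge\ \lambda\bigl((i^2-ij)-(ij-j^2)\bigr)=\lambda,
\]
where we used $\theta\ge1-e^{-\theta}=1-j/i$. By Ville's inequality, each event has probability at most
$e^{-\lambda}$.

Suppose that none of them occurs, and fix $t$. If $\alpha_t>R$, then $k_t\le R=a_t$. Otherwise take
$j=\max\{1,\lceil\alpha_t\rceil\}$ to get $k_t\le\kappa_t<j+1\le a_t+2$. For the other direction, if
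$a_t<2$ then $k_t\ge0>a_t-2$. Otherwise take $j=\lfloor a_t\rfloor$ to get $\kappa_t>j-1>a_t-2$, and hence
$k_t=\min\{R,\kappa_t\}>a_t-2$. A union bound over at most $2R$ events, $n$ validators and $N$ parties
gives $\Pr[\neg\good]\le2RnNe^{-\lambda}=\delta$.
\end{proofof}

Two consequences of the definition of deviation are used below without further mention. First,
$\dev_k(u,P,t)$ does not decrease when $P$ or $t$ grows, because scores do not decrease. Second, on $\good$,
the values $\dev_c(u,P,t)$ and $\dev_a(u,P,t)$ are both infinite or differ by at most $2$, for every
compliant $c$.

\begin{proofof}{\Cref{lem.compliant}}
Let $u$ be compliant. We use the notation of \Cref{alg.validator}.

Exposure. The validator signs one report per slot. Suppose it signs $\ack(L_s)$ in slot $s$. We show by
induction that $L_t$ extends $L_s$ for every slot $t\ge s$ in which $u$ votes. The case $t=s$ is trivial, so
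let $t>s$. The slot-$t$ report of $u$ carries a lock from a slot $s'$ with $s\le s'<t$, and this lock has
votes of all of $C_{s'}$. The pool $P^u$ only grows, so $u\in C_t\subseteq C_{s'}$ and the lock is usable.
The base of $L_t$ therefore comes from a usable lock of a slot $s''$ with $s\le s''<t$. That lock contains a
vote of $u$, and $u$ votes at most once per slot, so the base is $L_{s''}$. By induction it extends $L_s$,
and so does $L_t$. Since $u$ signs an ack only for the ledger it voted for in the same slot, its acks are
pairwise consistent. Thus $u$ is never exposed.

Failure. Consider a probe of a compliant party in slot $t$. In each exchange, the probe's message reaches
$u$ before $u$ acts, and the reply arrives before the exchange ends. So $X\subseteq B^u$ when $u$ reports,
and (F1) does not occur. Now let the probe be complete for $u$, with component $C$ and ledger $L$. When $u$
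acts in exchange~2, we have $P_1\subseteq P^u\subseteq P_3$. Hence
\[
C=\comp(P_3,u)\subseteq C_t\subseteq\comp(P_1,u)=C .
\]
The members of $C$ are unexposed in $P^u$, so their slot-$t$ reports in $P^u$ are those in $P_1$. It follows
that $u$ votes for $L_t=L$, and (F2) does not occur. If $P_2$ has the votes of all of $C$ for $(t,L)$, then
$u$ receives them in exchange~3 and returns $\ack(L)$. So (F3) does not occur.

Standing. We have shown that $a_t(u)=0$ for all $t$. The slot-$s$ report of $u$ carries $k^u_{s-1}$, which on
$\good$ is within $2$ of $a_{s-1}$. So $\dev_a(u,P,t)\le2$ and $\dev_c(u,P,t)\le4$ for every pool $P$ held in
slot $t$ and every honest client $c$.
\end{proofof}

\begin{proofof}{\Cref{thm.safety}}
Let an honest client $c$ output $L$ in slot $s$, with first pool $P$. Let an honest client $\tilde c$ output
$\tilde L$ in slot $t\ge s$, with first pool $\tilde P$ and final pool $\tilde P'$. The pool $P$ reaches $\F$
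within $3\Delta$ rounds of the start of slot $s$, and so before the second request of $\tilde c$ does. The
reply of $\F$ contains it. Hence $P\cup\tilde P\subseteq\tilde P'$.

Since $\tilde c$ produced an output, some $u$ has $\dev_{\tilde c}(u,\tilde P',t)\le8$. Then
$\dev_a(u,\tilde P',t)\le10$, which gives $\dev_c(u,P,s)\le12$ and $\dev_{\tilde c}(u,\tilde P,t)\le12$. Both
ledgers were candidates, so $\tilde P'$ contains $\ack(L)$ and $\ack(\tilde L)$ by $u$. The deviation of $u$
in $\tilde P'$ is finite, so $u$ is not exposed there. Thus $L$ and $\tilde L$ are consistent.
\end{proofof}

Call a validator $v$ \emph{saturated in slot $t$} if $k^{\F}_{t-1}(v)=R$. The next lemma shows that
saturated validators can no longer block progress.

\begin{lemma}[Progress]\label{lem.progress}
Suppose that $\good$ holds and that $u$ is in good standing at slot $t$. Consider a probe of $\F$ in slot $t$
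such that $\comp(P_3,u)=\comp(P_1,u)$ and every validator that fails it is saturated. Then slot $t$ is
productive.
\end{lemma}

\begin{proofof}{\Cref{lem.progress}}
Let $C=\comp(P_1,u)$. Since $P_3\subseteq Q_t$, the validator $u$ is unexposed in $P_3$ and $u\in C$.

Step 1: no member of $C$ is saturated. The validator $u$ is not, because
$k^{\F}_{t-1}(u)\le a_{t-1}(u)+2\le8<R$. Suppose that another member is. In the graph of $P_1$, take a
shortest path $u=w_0,w_1,\ldots,w_m=v$ from $u$ to the set of saturated validators. Then $1\le m\le n-1$. The
validators $w_0,\ldots,w_{m-1}$ are not saturated, so they do not fail. By (F1) they have slot-$t$ reports in
$P_1$, with score vectors $x^0,\ldots,x^{m-1}$. Good standing and $\good$ give
\[
x^0(v)\ge a_{t-1}(v)-6\ge R-8 .
\]
Neighbors on the path are not in dispute, so by (D1) each step lowers this coordinate by at most $20$. Hence
$x^{m-1}(v)\ge R-8-20(n-2)=32$. By (D2), $w_{m-1}$ and $v$ are in dispute, although they are adjacent. This
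is a contradiction.

Step 2: all of $C$ ack one ledger. By Step~1, no member of $C$ fails. By (F1), each has a slot-$t$ report in
$P_1$ whose batch includes $X$. The set $C$ is a component for both $P_1$ and $P_3$, so the probe is complete
for every member of $C$, with the same ledger $L=\nxt_t(P_1,C)$. By (F2), $P_2$ has all their votes for
$(t,L)$. By (F3), $P_3$ has all their acks for $L$. The ledger $L$ contains $X$. An honest transaction reaches
$\F$ within the slot of its submission, and $\F$ answers the probe in exchange~0. So $X$ contains every honest
transaction submitted before slot $t$.

Step 3: every $w\notin C$ has $\dev_a(w,Q_t,t)>14$. If $w$ is exposed in $P_1$, its deviation is infinite.
Otherwise $w$ is in dispute with $u$ in $P_1$, because of reports for some slot $s\le t$. There are three
cases.
\begin{itemize}
\item The two slot-$s$ reports differ by more than $20$ in some coordinate. The report of $u$ is within $6$ of
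$a_{s-1}$, so that of $w$ is more than $14$ away from it.
\item The report of $u$ gives $w$ a score above $20$. Then $a_{t-1}(w)\ge a_{s-1}(w)>14$.
\item The report of $w$ gives $u$ a score above $20$. Since $a_{s-1}(u)\le6$, this report is more than $14$
away from $a_{s-1}$.
\end{itemize}
By Steps 2 and 3, the ledger $L$ shows that slot $t$ is productive.
\end{proofof}

\begin{proofof}{\Cref{thm.stalls}}
Let $u$ be in good standing at slot $T$. It is then in good standing at every earlier slot.

Item 1. In each stalled slot $t\le T$, choose one probe of $\F$. The node answers this probe with its store
and later stores the probe's final pool, so $Q_{t-1}\subseteq P_1\subseteq P_3\subseteq Q_t$. By
\Cref{lem.progress}, one of two cases applies.

Case 1: $\comp(P_3,u)\ne\comp(P_1,u)$. Then $\comp(Q_t,u)\subsetneq\comp(Q_{t-1},u)$. These components are
nested and contain $u$, so this happens in at most $n-1$ slots, each with $p_t\le1$.

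Case 2: a validator $v$ that is not saturated fails the probe. Then $K^{\F}_{t-1}(v)<\lambda R^2$ and
$K^{\F}_t(v)\ge K^{\F}_{t-1}(v)+p_t$. For a fixed $v$, the values $p_t$ of all such slots but the last sum to
less than $\lambda R^2$, and the last is at most $1$.

The total is at most $(n-1)+n(\lambda R^2+1)\le W$.

Item 2. Let $L$ be a ledger that makes slot $t$ productive. Then $Q_t$ contains $\ack(L)$ by $u$. Let the
honest client $c$ be called in slot $t'$. Its pools satisfy $Q_t\subseteq P\subseteq P'\subseteq Q_{t'}$,
where the last inclusion holds because $c$ sends $P'$ to $\F$ in time. Any validator $w$ with
$\dev_c(w,P,t')\le12$ has $\dev_a(w,Q_t,t)\le14$, so its ack for $L$ is in $P$. Thus $L$ is a candidate.

Moreover, $\dev_c(u,P',t')\le8$. So the client's test succeeds, and every candidate has an ack by $u$ in $P$.
Since $u$ is unexposed, the candidates are pairwise consistent, and the longest extends $L$. Either the client
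outputs it, or its current ledger is at least as long. In the second case the current ledger is empty or is an
earlier output of $c$. An earlier output has an ack by $u$ in $Q_T$, by the same bound on the deviation of $u$
in the earlier slot, and so it is consistent with $L$. In every case the client's ledger extends $L$.
\end{proofof}

\begin{proofof}{\Cref{thm.dichotomy}}
Let $\xi_t$ indicate that slot $t$ is active, and let $b=1-1/e$. The $\xi_t$ are independent with mean $b$, and
$1-e^{-p}\ge bp$ for $p\in[0,1]$. Hence
\[
\mathbb E\Bigl[\exp\Bigl(-\sum_{t\le T}p_t\xi_t\Bigr)\Bigr]
\le\exp\Bigl(-b^2\sum_{t\le T}p_t\Bigr)\longrightarrow0,
\]
so $\sum_t p_t\xi_t=\infty$ almost surely. Assume this and $\good$, which by \Cref{lem.scores} has probability
at least $1-\delta$. The execution is safe by \Cref{thm.safety}.

Suppose that at every slot some validator is in good standing. Then \Cref{thm.stalls} applies for every $T$. By
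its first item, the stalled slots satisfy $\sum p_t\le W$, so infinitely many active slots are productive. By
its second item, the execution is live.

Otherwise, no validator is in good standing at some slot $T$. An honest client $c$ called in a slot $t>T$ has
$P'\supseteq Q_T$. Every validator $u$ then satisfies $\dev_a(u,P',t)>6$, and hence $\dev_c(u,P',t)>4$. So $c$
names no payee.
\end{proofof}

\begin{proofof}{\Cref{cor.one}}
On $\good$, the compliant validator is always in good standing by \Cref{lem.compliant}. So \Cref{thm.stalls}
holds for every $T$, and the first case of the preceding proof applies. For $p_t=1/S$, the bound $\sum p_t\le W$
allows at most $WS$ stalled slots. For the second schedule, each of the first $T$ slots has
$p_t\ge\min\{1,W/(\varepsilon T)\}$, so at most $\max\{W,\varepsilon T\}$ of them are stalled.
\end{proofof}

\begin{proofof}{\Cref{cor.rational}}
Let $u$ be a patient validator that plays a best response. Suppose that it complied instead, and neither made nor
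accepted side payments. With probability at least $1-\delta$, the execution would be live and $u$ would be a payee
of every honest transaction, by \Cref{lem.compliant} and the proof of \Cref{cor.one}. There are infinitely many
honest transactions, so some honest client is called infinitely often, and it would output each of them. Then $u$
would receive at least a $1/n$ share of every offered fee, and its profit would be unbounded.

So in the actual profile, too, the profit of $u$ is unbounded with probability at least $1-\delta$. With
probability at least $1-2\delta$, this holds together with the conclusion of \Cref{thm.dichotomy}. Under the second
alternative of that theorem, only finitely many honest transactions pay a fee. The execution is safe, so the total
funds of the adversary and the validators stay bounded, and so does the profit of $u$. Hence the first alternative
holds.
\end{proofof}

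\section{Proofs of \Cref{sec.necessity}}\label{app.necessity}

In this appendix every message that is delivered takes one round, and a message sent to a sleeping client is lost.
For clients $c$ and $z$ in a random experiment, say that \emph{$z$ follows $c$} if all ledgers output by $c$ or $z$
are pairwise consistent and $z$ eventually outputs every transaction that $c$ submits. If both are honest and $z$ is
called infinitely often, this holds in every safe and live execution.

\begin{lemma}[Two histories]\label{lem.two}
Let $z$ follow both $c$ and $c'$, which submit transactions $\tau$ and $\tau'$ respectively. It is impossible that
$c$ outputs a ledger $L$ containing $\tau$ but not $\tau'$, and $c'$ outputs a ledger $L'$ containing $\tau'$ but
not $\tau$.
\end{lemma}

\begin{proofof}{\Cref{lem.two}}
The outputs of $z$ are pairwise consistent, so one of them, $L_z$, contains both transactions. It is consistent with
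$L$ and with $L'$, and it is a prefix of neither. So $L$ and $L'$ are both prefixes of $L_z$, and one is a prefix of
the other. But each contains a transaction that the other lacks.
\end{proofof}

\begin{proofof}{\Cref{thm.checks}}
Let $I_1,\ldots,I_{n-1}$ be any disjoint nonempty finite intervals, numbered in order of time. \emph{Site $i$}
consists of validator $i$, a full node, and a client $c_i$ that is called in every slot. There are further clients
$z_1,\ldots,z_{n-1}$, which are not called. For a permutation $\pi$ of the sites, define an execution $E_\pi$. All
parties run the protocol, except that site $\pi(r)$ and client $z_r$ stop forever just before $I_r$. In the first slot
of $I_r$, the client of every remaining site submits a new transaction. This is an admissible execution in which only
site $\pi(n)$ is compliant.

Fix $r$ and $\pi(1),\ldots,\pi(r-1)$. For distinct remaining sites $i$ and $j$, let $y(i,j)$ be the probability that
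$c_j$ outputs its transaction of $I_r$ by the end of $I_r$, when $\pi(r)=i$. This does not depend on the later values
of $\pi$. We claim that
\begin{equation}\label{eq.fork}
y(i,j)+y(j,i)\le1+2\delta\,e^{p(I_r)} .
\end{equation}

The experiment. Run the common execution until just before $I_r$. Make two copies of its state, including messages in
transit, and continue them through $I_r$ with independent coins. In branch A, site $i$ stops. In branch B, site $j$
stops. The client $z_r$ takes part in neither. After $I_r$, three participants continue to run the protocol, with full
connectivity: site $j$ from its state in A, site $i$ from its state in B, and $z_r$ from its state before $I_r$. From
now on $z_r$ is called in every slot. A message still in transit at the end of a branch is delivered only if it is
internal to the site that continues from that branch.

World $j$. Let site $j$ and $z_r$ be the compliant parties. Before $I_r$ the adversary acts as in $E_\pi$. During $I_r$
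he plays branch A on the network and simulates branch B privately. He can do so because he controls every party that is
active in B. After $I_r$ he runs site $i$ on the network from its simulated state, silences his other parties, and calls
$z_r$ in every slot. The client $z_r$ sleeps throughout $I_r$ with probability $e^{-p(I_r)}$, independently of all other
coins. Conditioned on this event, world $j$ together with the private simulation has the distribution of the experiment.
By resilience, the probability in the experiment that $z_r$ does not follow $c_j$ is at most $\delta e^{p(I_r)}$.

Exchanging the roles of the two sites and the two branches gives the same bound for $c_i$. The transaction that $c_i$
submits in B does not exist in A, and the one that $c_j$ submits in A does not exist in B. By \Cref{lem.two}, the
probability that $c_j$ in A and $c_i$ in B both output their own transactions within $I_r$ is at most
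$2\delta e^{p(I_r)}$. These two events have probabilities $y(i,j)$ and $y(j,i)$, which proves~\eqref{eq.fork}.

Item 1. Suppose that $\sum_t p_t<\infty$. Apply~\eqref{eq.fork} with $r=1$ and $I_1=[T,T+\ell]$. Consider the execution in
which site $1$ and $z_1$ stop just before slot $T$, the remaining sites submit their transactions, nobody else ever stops,
and site $2$ is compliant. It does not depend on $\ell$, and it agrees through $I_1$ with the execution that defines
$y(1,2)$. By liveness, $\lim_{\ell\to\infty}y(1,2)\ge1-\delta$. The same holds for $y(2,1)$. Hence
\[
2-2\delta\le1+2\delta\exp\Bigl(\sum_{t\ge T}p_t\Bigr).
\]
Letting $T\to\infty$ gives $\delta\ge1/4$, a contradiction.

Item 2. Now the right-hand side of~\eqref{eq.fork} is at most $3/2$. Choose $\pi$ uniformly at random. Given
$\pi(1),\ldots,\pi(r-1)$, the pair $(\pi(r),\pi(n))$ is a uniformly random ordered pair of distinct remaining sites. So
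$c_{\pi(n)}$ outputs its transaction of $I_r$ within $I_r$ with probability at most $3/4$. The expected number of intervals
in which it does not is at least $(n-1)/4$, and some fixed $\pi$ attains this bound.
\end{proofof}

\begin{proofof}{\Cref{thm.anonymity}}
Split the validators into two nonempty sides. Give side $i\in\{1,2\}$ a full node and a client $c_i$ that is called and
submits a transaction in every slot. A further client $z$ is called in every slot after slot $T+S$, and in no other slot.
Consider the experiment in which all parties run the protocol, no message passes directly between the sides, and $z$
communicates with both.

This is an admissible execution in which side $1$ and $z$ are compliant. The adversary runs side $2$, ignores the messages
and sessions of side $1$, and sends nothing to them. This is where he uses the owners of the sessions. Symmetrically, it is
an admissible execution in which side $2$ and $z$ are compliant. So with probability at least $1-2\delta$, the client $z$
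follows both $c_1$ and $c_2$.

Fix $t\le T$. With probability $1/e$, the client $z$ sleeps in all of the slots $t,\ldots,t+S-1$. Then neither side learns
the slot-$t$ transaction of the other during these slots. If $z$ also follows both clients, \Cref{lem.two} shows that at
least one of $c_1$ and $c_2$ does not output its own slot-$t$ transaction in this period. This happens with probability at
least $1/e-2\delta>1/3$. Summing over $t\le T$, the two clients together have more than $T/3$ such late transactions in
expectation. One of them has at least $T/6$, and the adversary corrupts the other side.
\end{proofof}

\end{document}
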